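# Strong Gaussian Approximation of the Untrimmed Lorenz Curve for Left Truncated and Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the product-limit estimator of the Lorenz curve when a stationary strongly mixing sequence with continuous distribution $F$ is left truncated by an independent i.i.d. sequence with continuous distribution $G$. Let $p>2$. We assume a joint moment and mixing condition of order $p$, the condition $\int G^{1-p}dF<\infty$, and a weighted Hölder condition on the quantile function. The Lorenz process is then approximated almost surely by a Gaussian process, uniformly on the whole of $[0,1]$, with error $n^{1/p-1/2}$ up to a power of $\log n$. Neither trimming nor a density is needed. Examples show that the exponent is optimal and that each of the three conditions limits it. Under the same conditions we obtain a functional law of the iterated logarithm.

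**Keywords:** Law of the iterated logarithm; Left truncation; Lorenz curve; Product-limit estimator; Strong invariance principle; Strong mixing

## Introduction

Let $X\ge0$ have a continuous distribution function (df) $F$, survival function $S=1-F$, quantile function $Q(u)=\inf\{x\ge0:F(x)\ge u\}$ and finite mean $\mu$. Its *Lorenz curve*, in the form given by Gastwirth [13], is

$$L_F(u)=\frac1\mu\int_0^uQ(s)\,ds,\qquad 0\le u\le1 .$$

When $X$ is an income, $L_F(u)$ is the share received by the poorest fraction $u$ of the population, and $1-2\int_0^1L_F$ is the *Gini index*. Through $\mu$, every value $L_F(u)$ with $0<u<1$ depends on both tails of $F$.

For complete i.i.d. samples, Goldie [14] proved consistency and weak convergence of the empirical curve. Csörgő, Csörgő and Horváth [3] obtained strong approximations under conditions on the density, and Csörgő and Zitikis [5] proved a law of the iterated logarithm (LIL) without a density. Weak approximations for mixing data are due to Csörgő and Yu [4].

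For independent truncated data, the product-limit estimator was studied by Woodroofe [27], Stute [23], and Stute and Wang [24]. Tse [25] approximated the product-limit process with error $O(n^{-1/8}\log^{3/2}n)$, and treated the Lorenz process in [26]. The closest work to ours is that of Bolbolian Ghalibaf, Fakoor and Azarnoosh [2], who combine truncation with strong mixing. Their main theorem concerns a Lorenz curve from which both tails have been removed. It assumes a twice differentiable $F$ and mixing coefficients of order $\exp\{-(\log k)^{1+\nu}\}$, and its error is a negative power of $\log n$.

Polynomial rates are known for related linear statistics. Merlevède and Rio [19] treat real strongly mixing sums with error close to $n^{1/p}$ for $p\le3$; see [8] for results up to $p=4$. Dedecker, Merlevède and Rio [7] treat empirical dfs of absolutely regular sequences for $p\le3$. Li and Wu [17] reach every $p>2$ for finite-dimensional functions of i.i.d. innovations. For strongly mixing empirical dfs in $L^1(\mathbb R)$, Dedecker and Merlevède [6] obtain the error $o(\sqrt{n\log\log n})$ for the unnormalized sums. These results do not control the product-limit estimator in the tails, where its risk sets are small.

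In this paper we remove the trimming and the density, allow heavy tails and polynomial mixing, and obtain the optimal exponent for every $p>2$.

Let $(X_i)$ be strictly stationary with marginal df $F$. Let $(T_i)$ be i.i.d. real variables with continuous df $G$, independent of $(X_i)$. The pair $(X_i,T_i)$, $i\ge1$, is observed when $\delta_i=1\{T_i\le X_i\}$ equals one, and we assume $\gamma=E\delta_1>0$. The case $G(0)=1$ is that of complete data. Let $\nu_n$ be the index of the $n$th observed pair, and put

$$R_n(y)=\sum_{i\le\nu_n}1\{T_i\le y\le X_i\},\qquad D_n(y)=\sum_{i\le\nu_n}\delta_i1\{X_i=y\}.$$

The product-limit estimator, written so as to allow ties, is

$$\hat S_n(x)=1-\hat F_n(x)=\prod_{y\le x,\ D_n(y)>0}\Big(1-\frac{D_n(y)}{R_n(y)}\Big).\tag{1.1}$$

Let $Q_n$, $\mu_n$ and $L_n$ be the quantile function, mean and Lorenz curve of $\hat F_n$. The *Lorenz process* is $l_n=\sqrt n\,(L_n-L_F)$.

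**Definition 1.** For $k\ge1$, the strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge k)$. We put $\alpha(0)=1$.

Our assumptions depend on a number $p>2$.

**A.** $\displaystyle\sum_{k\ge0}(k+1)^{p-2}\int_0^{\alpha(k)}Q(1-s)^p\,ds<\infty$.

**B.** $\displaystyle\int G^{1-p}\,dF<\infty$.

**C.** For some constant $C$ and all $0<u<v<1$,

$$Q(v)-Q(u)\le C\,(1+Q(v))\Big(\frac{v-u}{u(1-v)}\Big)^{1-2/p}.$$

Assumption **A** is the quantile condition used in [19]. It reduces to $EX^p<\infty$ for independent data, and to $\sum k^{p-2}\alpha(k)<\infty$ for bounded data. Assumption **B** holds for every $p$ if $a_G<a_F$, where $a_G$ and $a_F$ are the left endpoints of the supports. It also allows $a_G=a_F$, and it does not involve the mixing rate. Assumption **C** holds for every $p$ if $F$ has a density $f$ with $F(1-F)\le C(1+x)f$. This covers the Pareto, lognormal, gamma and Weibull laws.

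## Results

We write $Y_n=\tilde O(r_n)$ if $|Y_n|=O(r_n\log^cn)$ almost surely for some nonrandom $c$. We first linearize the product-limit estimator on the whole half-line. We then give the Gaussian approximation, its consequences, and the lower bounds.

Put $\xi_i(x)=0$ if $S(x)=0$, and otherwise

$$\xi_i(x)=-S(x)\left\{\frac{\delta_i1\{X_i\le x\}}{G(X_i)S(X_i)}-\int_0^{X_i\wedge x}\frac{1\{T_i\le y\}}{G(y)S(y)^2}\,dF(y)\right\}.\tag{2.1}$$

Let $\bar\xi_n=\nu_n^{-1}\sum_{i\le\nu_n}\xi_i$.

**Theorem 1.** Under **A** and **B**,

$$\int_0^\infty|\hat S_n(x)-S(x)-\bar\xi_n(x)|\,dx=\tilde O(n^{1/p-1}).$$

**Proof.** See the Appendix. □

Define

$$\Gamma(x,y)=\gamma S(x)S(y)\int_0^{x\wedge y}\frac{dF}{GS^2}+\gamma\sum_{k\ne0}\operatorname{Cov}\big(1\{X_0\le x\},1\{X_k\le y\}\big),\tag{2.2}$$

with $\Gamma(x,y)=0$ if $S(x)S(y)=0$. Let $W$ be a centered Gaussian process with $EW(x,s)W(y,t)=(s\wedge t)\Gamma(x,y)$. Under **A** and **B** it is integrable in $x$, by Lemma 3. Put

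$$K(u,t)=\frac1\mu\left\{\int_0^{Q(u)}W(x,t)\,dx-L_F(u)\int_0^\infty W(x,t)\,dx\right\}.\tag{2.3}$$

The following is our main result.

**Theorem 2.** Let $p>2$ and assume **A**, **B** and **C**. On an extension of the probability space there is a version of $W$ such that

$$\sup_{0\le u\le1}\big|l_n(u)-n^{-1/2}K(u,n)\big|=\tilde O(n^{1/p-1/2}).\tag{2.4}$$

**Proof.** See the Appendix. □

Integration in $u$ gives an approximation of the Gini index with the same error.

For comparison with [2], fix $0<u_0<u_1<1$ and consider the trimmed curve

$$L_F^*(u)=\frac1{\mu^*}\int_{u_0}^uQ(s)\,ds,\qquad \mu^*=\int_{u_0}^{u_1}Q(s)\,ds .$$

Define $L_n^*$ in the same way from $Q_n$. No moment of $X$ is needed here.

**Theorem 3.** Let $p>2$. Assume **B** and $\sum k^{p-2}\alpha(k)<\infty$, and let $Q$ be Hölder of order $1-2/p$ on a neighborhood of $[u_0,u_1]$. On an extension there is a version of $W$ on $[0,Q(u_1)]$ such that

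$$\sup_{u_0\le u\le u_1}\left|\sqrt n(L_n^*-L_F^*)(u)-\frac1{\mu^*\sqrt n}\Big\{\int_{Q(u_0)}^{Q(u)}W(x,n)dx-L_F^*(u)\int_{Q(u_0)}^{Q(u_1)}W(x,n)dx\Big\}\right|=\tilde O(n^{1/p-1/2}).$$

**Proof.** See the Appendix. □

Under the hypotheses of [2] with $a_G<a_F$, this gives for each $\epsilon>0$ a coupling with error $O(n^{-1/2+\epsilon})$. Assumption **B** is not stated in [2], but Theorem 5(b) shows that such a condition is needed for our rates when $a_G=a_F$. Our Gaussian process also differs from that of [2], which is built from the observed lifetimes alone. The fluctuations of the truncation times enter at the same order, and for independent data (2.2) is the covariance found in [27].

**Theorem 4.** Under the conditions of Theorem 2, the sequence $l_n/\sqrt{2\log\log n}$ is almost surely relatively compact in $C[0,1]$. Its set of limit points is the unit ball of the reproducing kernel Hilbert space of $K(\cdot,1)$. In particular, $\sup_{[0,1]}|L_n-L_F|=O(\sqrt{\log\log n/n})$ almost surely.

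**Proof.** By **C**, $Q$ is continuous on $(0,1)$, and $W(x,t)=0$ for $x\le a_F$. Hence $K$ is a Brownian motion in $C[0,1]$. The assertion holds for $n^{-1/2}K(\cdot,n)$ by the LIL of Kuelbs and LePage [16], and (2.4) transfers it to $l_n$. □

**Theorem 5.** Let $r>2$. In each of the following cases there is no centered Brownian motion $K$ in $C[0,1]$, on any extension and with any covariance, for which $\sup_u|l_n(u)-n^{-1/2}K(u,n)|=o(n^{1/r-1/2})$ almost surely.

(a) The data are complete and form a suitable Markov chain with $\alpha(k)=O(k^{-\lambda})$ and $S(x)=x^{-\tau}$, $x\ge1$. Here $\lambda>1$ and $\tau>2$ are any numbers with $r=\tau(\lambda+1)/(\tau+\lambda)$. Assumption **A** holds for $p<r$, while **B** and **C** hold for all $p$.

(b) The $X_i$ are i.i.d. uniform on $[0,1]$, and $G(x)=x^{1/(r-1)}$ on $[0,1]$. Assumption **B** holds for $p<r$, while **A** and **C** hold for all $p$.

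(c) The data are complete and i.i.d., with $Q(u)=1+\operatorname{sgn}(u-\frac12)|u-\frac12|^{1-2/r}$ for $0<u<1$. Assumption **C** holds for $p\le r$, while **A** and **B** hold for all $p$.

**Proof.** See the Appendix. □

Letting $r\downarrow p$ shows that the exponent in (2.4) cannot be lowered, even if two of the three assumptions hold for every $p$. We do not determine the best power of the logarithm.

## Appendix

We use several known ideas. The Vervaat remainder was applied to Lorenz curves in [5], and variation norms were applied to statistical functionals by Dudley [11]. The random signs in Lemma 1 and the truncation in Lemma 3 follow Rio [21]. Lemma 4 builds on the martingale embedding method of Eldan, Mikulincer and Zhai [12]; see Ruan [22] for couplings of i.i.d. sums that control all coordinates at once. The martingale approximation in Lemma 5 follows Wu and Woodroofe [28]. The first-passage device in Lemma 6 is used in finite dimension by Li and Wu [17].

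Constants $C$ may change from line to line. For a random vector $Y$, let $Q_Y(s)=\inf\{x\ge0:P(|Y|>x)\le s\}$. Put

$$a(s)=\#\{k\ge0:\alpha(k)>s\},\qquad q(s)=1+Q(1-s),\qquad \kappa(s)=\bar a(s)/s,$$

where $\bar a(s)=s^{-1}\int_0^sa$, and define $\bar q$ likewise. These functions are nonincreasing and at least $1$ on $(0,1)$, and $\kappa(s/2)\le4\kappa(s)$. Assumption **A** is equivalent to $\int_0^1a^{p-1}q^p<\infty$, and it implies $\alpha(k)=O(k^{1-p})$. Monotonicity and Hardy's inequality, applied to $aq^{p/(p-1)}$ and to $a^{(p-1)/p}q$, give

$$\int_0^1\bar a^{p-1}q^p<\infty,\qquad\int_0^1a^{p-1}\bar q^{\,p}<\infty,\qquad s\,\bar a(s)^{p-1}q(s)^p\le C.\tag{3.1}$$

Let $\Lambda=-\log S$ and $x_0=Q(1/2)$. By **B**, $G(x_0)>0$. The pairs $(X_i,T_i)$ have the same mixing coefficients as the $X_i$, and $\nu_n/n\to1/\gamma$ by the ergodic theorem.

We use two inequalities in Hilbert space. If $Y$ and $Y'$ are measurable for two $\sigma$-fields with mixing coefficient $\alpha$, then by [18]

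$$|E\langle Y,Y'\rangle-\langle EY,EY'\rangle|\le C\int_0^\alpha Q_YQ_{Y'}.\tag{3.2}$$

In particular, if $|Y'|\le c$, its conditional expectation given the first $\sigma$-field is within $Cc\alpha$ of $EY'$ in $L^1$. If a martingale $(M_k)$ starts at zero, has increments bounded by $c$, and has total conditional variance $V$, then by [20] and stopping

$$P\big(\max_k|M_k|\ge x,\ V\le v\big)\le2\exp\{-x^2/(2v+2cx/3)\}.\tag{3.3}$$

Until the end of Lemma 2, $M$ runs through the powers of two and $\ell=\log M$. For a function $f$ on an interval, put

$$\|f\|_{[t]}=\sup|f|+\sup\Big(\sum_j|f(y_j)-f(y_{j-1})|^t\Big)^{1/t},$$

the second supremum being over all partitions.

**Lemma 1.** Let $f_i(y)=f(X_i,T_i;y)$ be defined on a compact interval and almost surely continuous at each fixed $y$. Suppose that $\|f_i\|_{[1]}\le\bar f(X_i,T_i)$. Then

$$E\max_{N\le M}\Big\|\sum_{i\le N}(f_i-Ef_i)\Big\|_{[2]}^2\le CM\ell^4v(\bar f),\qquad v(\bar f)=E\bar f^2+\int_0^1a\,Q^2_{E(\bar f|X)}.$$

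**Proof.** By the Jordan decomposition we may take $f_i$ nonnegative and nondecreasing. If $|g|\le\bar f$, conditioning on $(X_i)$ and using (3.2) gives $\operatorname{Var}\sum_{i\in I}g(X_i,T_i)\le C|I|v(\bar f)$ for every interval of indices $I$. Let $\Delta_j$ denote the increments over a fixed partition, counting the initial value as an increment. Taking $g=\sum_j\pm\Delta_jf$ and averaging over the signs, we get

$$\sum_j\operatorname{Var}\sum_{i\in I}\Delta_jf_i\le C|I|v(\bar f).\tag{3.4}$$

Divide the interval into $M$ cells on which the continuous function $Ef_1$ increases equally. Let $U_N=\sum_{i\le N}(f_i-Ef_i)$. Its total variation on a cell is at most $|\Delta U_N|+2E\bar f$. Each interval of an arbitrary partition consists of at most two parts of cells and $O(\ell)$ dyadic unions of cells. Hence

$$\|U_N\|_{[2]}^2\le C\ell\sum_{D\ \mathrm{dyadic}}(\Delta_DU_N)^2+CM(E\bar f)^2 .$$

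Splitting $[1,N]$ into dyadic intervals costs another factor $\ell$. There are $O(\ell^2)$ pairs of dyadic levels, and by (3.4) each contributes at most $CMv(\bar f)$ in expectation. □

By the Markov inequality and the Borel–Cantelli lemma, any $O(\ell)$ nonnegative variables attached to each $M$ are eventually all at most $\ell^3$ times their expectations. We use this repeatedly.

**Proof of Theorem 1.** Let $N=\nu_n\in(M/2,M]$, with $M$ large. Define

$$x_-=\inf\{x\ge0:G(x)\ge M^{-1/p}\},\qquad \kappa(s_M)=M\ell^{-10},\qquad x_+=Q(1-s_M).$$

Then $1/M\le s_M\le C\ell^5M^{-1/2}$. Put

$$r(y)=\frac{R_n(y)}{NG(y)S(y)}-1,\qquad A(y)=\frac1N\sum_{i\le N}\frac{\delta_i1\{x_-<X_i\le y\}}{G(X_i)S(X_i)}-\int_{x_-}^yd\Lambda .$$

*The left tail.* By **B**, $F(x_-)\le CM^{1/p-1}$ and

$$\sum_MM\,E\big[G(X)1\{G(X)<M^{-1/p}\}\big]\le C\,EG(X)^{1-p}<\infty .$$

So eventually no observed $X_i$ with $i\le M$ lies in $[0,x_-]$. Also, $N\int_0^{x_-}(1+r)\,d\Lambda$ is a sum of $N$ nonnegative terms with mean $\Lambda(x_-)$. Therefore

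$$\Lambda(x_-)+\int_0^{x_-}(1+r)\,d\Lambda=\tilde O(M^{1/p-1}).\tag{3.5}$$

*The central range.* Let $x_-\le x\le x_+$ and $s=S(x)$. Consider $1/(GS)$ separately on the two sides of $x_0$. This shows that on $[x_-,x]$ the summands of $r$ and $A$ satisfy Lemma 1 with

$$\bar f=\frac C{G(T\vee x_-)}+\frac C{S(X\wedge x)}.$$

The variables $G(T)$ and $S(X)$ are uniform, and $\int_0^1a(t)(t\vee s)^{-2}dt\le2\kappa(s)$. Hence $v(\bar f)\le C(M^{1/p}+\kappa(s))$. Apply Lemma 1 at $O(\ell)$ points along which $S$ halves. Eventually, for all $x\in[x_-,x_+]$, the norms on $[x_-,x]$ satisfy

$$\|r\|_{[2]}^2+\|A\|_{[2]}^2\le C\varepsilon,\qquad\varepsilon=\varepsilon(x):=\ell^7\,\frac{M^{1/p}+\kappa(s)}M .\tag{3.6}$$

Since $\ell^2\varepsilon(x_+)\to0$, we have in particular $|r|\le1/2$.

The estimator $\hat\Lambda_n(x)=\sum_{y\le x}D_n(y)/R_n(y)$ satisfies $d\hat\Lambda_n=(d\Lambda+dA)/(1+r)$ on $(x_-,x_+]$. With integrals over $(x_-,x]$, this gives

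$$\hat\Lambda_n(x)-\Lambda(x)=A(x)-\int r\,d\Lambda-\Lambda(x_-)+\int\frac{r^2}{1+r}\,d\Lambda-\int\frac r{1+r}\,dA .\tag{3.7}$$

The first two terms are $O(\ell\sqrt\varepsilon)$, and their sum is

$$-\bar\xi_n(x)/S(x)+\int_0^{x_-}(1+r)\,d\Lambda .$$

The fourth term is $O(\ell\varepsilon)$.

For the last term we use Young's inequality [29], $|\int f\,dg|\le C(2-t)^{-1}\|f\|_{[t]}\|g\|_{[t]}$ for $1\le t<2$. It applies in spite of common jumps, because the integral is a limit of right-endpoint Riemann sums over partitions that exhaust those jumps. Take $2/t=1+1/\ell$, and use $\|f\|_{[t]}\le2\|f\|_{[1]}^{1/\ell}\|f\|_{[2]}^{1-1/\ell}$. The total variations of $r$ and $A$ are $O(M)$, so the last term is $O(\ell\varepsilon)$ too.

The jumps of $\hat\Lambda_n$ are at most twice those of $A$. Thus $|\log\hat S_n+\hat\Lambda_n|\le C\|A\|_{[2]}^2\le C\varepsilon$. Exponentiating (3.7), we obtain, uniformly in $x$,

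$$|\hat S_n-S-\bar\xi_n|(x)=\tilde O\big(sM^{1/p-1}+\bar a(s)/M\big),\qquad s=S(x).\tag{3.8}$$

By (3.5) this also holds for $x<x_-$. By (3.1), $(x_+\bar a(s_M))^p\le C\kappa(s_M)\le CM$. Hence the integral of (3.8) over $[0,x_+]$ is $\tilde O(M^{1/p-1})$.

*The right tail.* The estimator (1.1) has total mass one, and it gives each observation at $y$ the mass $\hat S_n(y-)/R_n(y)$. For consecutive observed values $y<y'$ we have $R_n(y')\ge R_n(y)-D_n(y)$, so these masses are nonincreasing. The first observed value above $x_0$ has a risk set of size at least $R_n(x_0)\ge NG(x_0)/4$. Consequently

$$\hat S_n(x)\le\frac CM\sum_{i\le M}1\{X_i>x\},\qquad x\ge x_0 .$$

Moreover $|\bar\xi_n|\le2M^{-1}\sum_{i\le M}|\xi_i|$ and $E|\xi_1|\le2S\Lambda$. By Fubini's theorem, Hölder's inequality and (3.1),

$$\int_{x_+}^\infty S(1+\Lambda)\,dx\le\int_0^{s_M}q(s)\log\frac1s\,ds\le C\ell\Big(\frac{s_M}{\bar a(s_M)}\Big)^{1-1/p}.$$

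It follows that

$$\int_{x_+}^\infty(\hat S_n+S+|\bar\xi_n|)\,dx=\tilde O(M^{1/p-1}),\tag{3.9}$$

which completes the proof. □

Next define the Vervaat remainder

$$\mathcal V_n(u)=\int_0^u(Q_n-Q)\,ds-\int_0^{Q(u)}(\hat S_n-S)\,dx .$$

**Lemma 2.** Under **A** and **B**, $\sup|\hat F_n-F|=\tilde O(n^{-1/2})$. If **C** also holds, then $\sup_{[0,1]}|\mathcal V_n|=\tilde O(n^{1/p-1})$.

**Proof.** Apply Lemma 1 to $\xi_i/S$ on $[0,x]$, taking for $\bar f$ twice the sum of the two nonnegative terms in braces in (2.1). In general $\bar f\le C\delta/G(X)+C/S(X\wedge x)$, so $v(\bar f)\le C\kappa(S(x))$.

If $x\le x_0$ and $F(x)\le t$, then $E\bar f^2\le C\int_0^xdF/G$ and $E(\bar f|X)\le C(1\{X\le x\}+t)$. Both $1/G(X)$ and $a$ belong to $L^{p-1}$, so Hölder's inequality gives $v(\bar f)\le Ct^{(p-2)/(p-1)}$.

Using $O(\ell)$ values of $x$, together with (3.8), we get uniformly

$$|\hat F_n-F|^2(x)=\begin{cases}\tilde O\big(s\bar a(s)/M\big),&x\le x_+,\ s=S(x),\\[2pt] \tilde O\big(t^{(p-2)/(p-1)}/M\big),&x\le x_0,\ t=F(x)\vee M^{1/p-1}.\end{cases}\tag{3.10}$$

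The first assertion follows from (3.10), monotonicity and the bound on $s_M$.

Since $\int_0^uQ=\int_0^\infty(u-F(x))_+\,dx$, and likewise for $Q_n$,

$$0\le\mathcal V_n(u)\le\int_0^\infty|\hat F_n-F|\;1\{|F-u|\le|\hat F_n-F|\}\,dx .\tag{3.11}$$

The regions $x>x_+$ and $F(x)\le M^{1/p-1}$ contribute $\tilde O(M^{1/p-1})$, by (3.9) and (3.10). Cover the rest by $O(\ell)$ shells, of the form $\{t\le F\le2t\}$ to the left of $x_0$ and $\{s\le S\le2s\}$ to its right. Let $h$ be the bound for $|\hat F_n-F|$ that (3.10) gives on a shell. Assumption **C** bounds the length of $\{|F-u|\le h\}$ within the shell. The contributions of left and right shells are therefore at most

$$Ch\,(h/t)^{1-2/p}=\tilde O(M^{1/p-1})$$

and

$$Ch\,q(s)(h/s)^{1-2/p}=\tilde O(M^{1/p-1})\,\{s\bar a(s)^{p-1}q(s)^p\}^{1/p},$$

respectively. Now use (3.1). □

We turn to the Gaussian approximation of the linear term. Call a centered stationary sequence $(\zeta_i)_{i\in\mathbb Z}$ in a separable Hilbert space *regular* if its mixing coefficients are $O(k^{1-p})$ and its sums $\sigma_k=\zeta_1+\dots+\zeta_k$ satisfy

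$$\|E(\sigma_k\mid\zeta_i,i\le0)\|_2\le Ck^{1/p},\tag{3.12}$$

$$P\Big(\max_{k\le b}|\sigma_k|>Cy\log y\Big)\le Cby^{-p}\qquad(b\ge1,\ y\ge2\vee\sqrt b).\tag{3.13}$$

Let $\mathbb H=L^2([0,\infty),(1+x)dx)$.

**Lemma 3.** A centered i.i.d. sequence with a finite $p$th moment is regular. Under **A** and **B**, the sequence $(\xi_i,\delta_i-\gamma)$ is regular in $\mathbb H\oplus\mathbb R$, the long-run covariance kernel of $(\xi_i)$ is $\Gamma/\gamma$, and $E\xi_1(x)^2+\Gamma(x,x)\le C(1+x)^{-p}$.

**Proof.** *Step 1.* Let $\zeta_i$ be a centered function of the $i$th term of a stationary sequence with coefficients $\alpha(k)$, and suppose that $\int a^{p-1}(1+Q_\zeta)^p<\infty$. We show that $(\zeta_i)$ is regular, with constants depending only on $p$ and a bound for this integral. This includes the i.i.d. case.

Let $E_0$ denote conditioning on the past of the underlying sequence. Conditioning does not increase $\int_0^\alpha Q_\zeta^2$, so (3.2) gives

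$$\|E_0\sigma_k\|_2^2\le C\sum_{j\le k}j\int_0^{\alpha(j)}Q_\zeta^2\le Ck^{(3-p)_+}\le Ck^{2/p}.$$

For (3.13), let $v=\inf\{s\in(0,1]:a(s)Q_\zeta(s)\le y\}$, $m=a(v)$ and $c=Q_\zeta(v)$. Then $cv\le\int_0^vQ_\zeta\le Cy^{1-p}$. Replace $\zeta_i$ by the centered version of $\zeta_i1\{|\zeta_i|\le c\}$. The discarded terms have total $L^1$ norm at most $Cby^{1-p}$. If $c=0$, the Markov inequality finishes the proof.

Otherwise $mc\le y$ and $\alpha(m)\le v$. Group the truncated terms into $\lfloor b/m\rfloor$ consecutive block sums $U_j$ of length $m$. Every complete or incomplete block sum has norm at most $2mc\le2y$. With $E_j$ denoting conditioning up to the end of block $j$, (3.2) gives

$$\sum_jE|E_{j-2}U_j|\le Cby^{1-p},\qquad\sum_jE\big|E_{j-2}|U_j|^2-E|U_j|^2\big|\le Cby^{2-p},\qquad\sum_jE|U_j|^2\le Cb .$$

Thus, outside an event of probability $Cby^{-p}$, the discarded terms and the conditional means contribute at most $2y$, and the conditional variances sum to at most $Cy^2$. Apply (3.3) to $U_j-E_{j-2}U_j$, separately for even and odd $j$. This proves (3.13).

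*Step 2.* Write $\xi_i=\zeta_i+\eta_i$, where

$$\eta_i(x)=-\Big(\frac{\delta_i}{G(X_i)}-1\Big)\frac{S(x)\,1\{X_i\le x\wedge x_0\}}{S(X_i)} .$$

Since $\int dF/G<\infty$, we have $|\zeta_i(x)|\le Ch(x)$ with $h(x)=S(x)/S(X_i\wedge x)$. The function $h$ is nonincreasing and at most one, so $\int xh^2\le\frac12(\int h)^2$. Hence

$$|\zeta_i|_{\mathbb H}\le C\Big(1+\int_0^\infty h\Big)=C\bar q(S(X_i)).$$

By (3.1), Step 1 applies to $(\zeta_i,\delta_i-\gamma)$.

Given $(X_i)$, the $\eta_i$ are independent and centered, so they contribute nothing to $E_0\sigma_k$. Those with $i\le b$ and $G(X_i)<1/y$ have total $L^1$ norm at most $CbP(G(X)<1/y)\le Cby^{1-p}$. The others are bounded by $Cy$, with conditional variances at most $Cg_i$, where $g_i=1\{G(X_i)\ge1/y\}/G(X_i)$. Step 1, applied to the bounded variables $(g_i-Eg_i)/y$, shows that $\sum_{i\le b}g_i\le Cy^2\log y$ outside an event of probability $Cby^{-p}$. Now (3.3) proves (3.13) for $(\eta_i)$.

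*Step 3.* Direct integration gives $E(\xi_i(x)\mid X_i)=1\{X_i>x\}-S(x)$, which identifies the covariances at nonzero lags. The process $-\xi_i/S$ is the integral of $1\{T_i\le y\}/(G(y)S(y))$ against the martingale $1\{X_i\le y\}-\Lambda(X_i\wedge y)$. Its covariance is therefore $\int_0^{x\wedge y}dF/(GS^2)$. This gives (2.2). Finally, with $s=S(x)$, (3.2) and (3.1) give $E\xi_1(x)^2+\Gamma(x,x)\le Cs\bar a(s)\le C(1+x)^{-p}$. □

The constant in the next coupling is absolute, so the lemma can be applied to all partial sums and many points of the curve at once. Matrix norms are Hilbert–Schmidt norms unless stated otherwise.

**Lemma 4.** Let $(\mathcal F_t)$ be the usual filtration generated by a $\sigma$-field $\mathcal F_0$ and an independent real Brownian motion $B$, and write $E_t=E(\cdot\mid\mathcal F_t)$. Let $z_3,\dots,z_J$ be random vectors in $\mathbb R^D$ such that $z_i$ is $\mathcal F_i$-measurable, $|z_i|\le1$ and $E_{i-2}z_i=0$. Put $z_i=0$ for other $i$, and

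$$V=\sum_iz_i,\qquad h_i=z_i(z_{i-1}+z_i+z_{i+1})^\top,\qquad e=\sum_{i=3}^J(E_{i-3}h_i-Eh_i).$$

On an extension there are a vector $V^*\sim N(0,\operatorname{Cov}V)$ independent of $\mathcal F_0$ and an event $\Omega_0$ with $P(\Omega_0^c)\le E\|e\|^2$ such that, for all unit vectors $u$ and all $k\ge4$,

$$\|\langle u,V-V^*\rangle1_{\Omega_0}\|_k\le Ck^{3/2}\sqrt{\log J}.$$

**Proof.** We use the Burkholder–Davis–Gundy (BDG) inequality for continuous martingales, whose $L^k$ constant is $O(\sqrt k)$ [1]. We also use the energy inequalities [9, Ch. VI]: if $A$ is continuous, adapted and increasing from zero, with $E_t(A_\infty-A_t)\le c$ for all $t$, then

$$\|A_\infty\|_k\le Ckc,\qquad E_0\int Y_t^2\,dA_t\le c\,E_0\sup_tY_t^2\tag{3.14}$$

for every continuous adapted $Y$.

*Step 1: the remaining covariance.* Put $V_t=E_tV$, $e_t=E_te$ and $\Theta_t=I+\operatorname{Cov}_tV$. Then $V_0=0$, $I\le\Theta_t\le(1+J^2)I$, and $\Theta_t=I$ for $t\ge J$. By martingale representation,

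$$d\Theta_t=-d\langle V\rangle_t+N_t\,dB_t$$

with $N_t$ symmetric. Let

$$\vartheta=J\wedge\inf\{t:E_t\|e\|^2\ge1\},\qquad\Omega_0=\Big\{\sup_tE_t\|e\|^2<1\Big\}.$$

Doob's inequality gives $P(\Omega_0^c)\le E\|e\|^2$.

For $\lambda\ge0$ let $\rho_t=(\lambda I+\Theta_t)^{-1}$, and define

$$H_t=\int_0^\infty\lambda\,\rho_tN_t\rho_t^2\,d\lambda .$$

We have $\partial_\lambda(\lambda\rho)=\Theta\rho^2$ and $\int_0^\infty\lambda^2\Theta\rho^4d\lambda=I/3$. Integrating $\partial_\lambda(\lambda^2\rho N\rho)$, and then using the Cauchy–Schwarz inequality, we get

$$H\Theta+\Theta H^\top=N,\qquad|\Theta^{1/2}H^\top u|^2\le\int_0^\infty|N\rho u|^2\,d\lambda\le\|N\|^2 .\tag{3.15}$$

*Step 2: an energy bound.* Let $A_t=\int_0^{t\wedge\vartheta}|\Theta_s^{1/2}H_s^\top u|^2ds$. We claim that

$$\|A_\infty\|_k\le Ck\log J.\tag{3.16}$$

Fix an integer $j\ge1$ and let $t\in[j-1,j]$. Put $f=z_j+z_{j+1}+z_{j+2}$ and $g=V_{j+2}-V_{j-1}$. Since $V_j=\sum_{i\le j}z_i+E_jz_{j+1}$, we have $|f|\le3$ and $|g|\le5$.

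The covariance $\operatorname{Cov}_t(z_i,V)$ vanishes for $i<j$ and equals $E_th_i$ for $i\ge j+3$. Also $\operatorname{Cov}_t(f,V)=\operatorname{Cov}_t(f,g)=:c_t$. The terms of $e$ with $i\le j+2$ are $\mathcal F_{j-1}$-measurable. Hence

$$\Theta_t-\Theta_{j-1}=(c_t-c_{j-1})+(e_t-e_{j-1}).\tag{3.17}$$

The same calculation gives $\Theta_0=I+\operatorname{Cov}V+e_0$.

Write $N=N^c+N^e$ according to (3.17). The martingale part of $dc_t$ is

$$N_t^c\,dB_t=dE_t(fg^\top)-(dE_tf)(E_tg)^\top-(E_tf)(dE_tg)^\top .$$

All the martingales here are bounded. With the definition of $\vartheta$, this gives

$$E_t\int_t^j1\{s<\vartheta\}\|N_s\|^2ds\le C.\tag{3.18}$$

Let $v=\rho_{j-1}u$. The formula for $N^c$ and Doob's inequality, with (3.14) for the middle term of that formula, give

$$E_{j-1}\int_{j-1}^j|N_t^cv|^2dt+E_{j-1}\sup_{j-1\le t\le j}|c_tv|^2\le CE_{j-1}\langle g,v\rangle^2 .$$

By the resolvent identity, $|N_t\rho_tu|\le|N_tv|+\|N_t\|\,|(\Theta_t-\Theta_{j-1})v|$. Combining these bounds with (3.14), (3.17) and (3.18), we obtain

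$$E_{j-1}\int_{j-1}^j1\{t<\vartheta\}|N_t\rho_tu|^2dt\le CE_{j-1}\langle g,v\rangle^2+C|v|^2E_{j-1}\|e_j-e_{j-1}\|^2 .\tag{3.19}$$

We integrate this in $\lambda$, noting that $\int_0^\infty|v|^2d\lambda\le1$. The resolvent identity also gives

$$\log\Theta_{j+2}-\log\Theta_{j-1}=\int_0^\infty(\rho_{j-1}-\rho_{j+2})\,d\lambda\le\int_0^\infty\rho_{j-1}(\Theta_{j+2}-\Theta_{j-1})\rho_{j-1}\,d\lambda .$$

Since $E_{j-1}(\Theta_{j+2}-\Theta_{j-1})=-E_{j-1}gg^\top$, it follows that

$$\int_0^\infty E_{j-1}\langle g,v\rangle^2d\lambda\le E_{j-1}\langle u,(\log\Theta_{j-1}-\log\Theta_{j+2})u\rangle .$$

Now sum (3.19) over the unit intervals that follow a given time $t$, and use (3.18) for the interval containing $t$. The logarithms telescope, and

$$E_t(A_\infty-A_t)\le C1\{t<\vartheta\}\big(\log J+E_t\|e\|^2\big)\le C\log J .$$

Thus (3.14) proves (3.16).

*Step 3: an exactly Gaussian vector.* Solve the linear equation $d\Phi=\Phi(-H\,dB+H^2dt)$ with $\Phi_0=I$. Its solution is invertible, and $d\Phi^{-1}=H\Phi^{-1}dB$. Put $P_t=\Phi_t\Theta_t\Phi_t^\top$. By (3.15),

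$$HN+NH^\top=H^2\Theta+2H\Theta H^\top+\Theta(H^\top)^2,$$

so Itô's formula gives

$$dP=-\Phi\big(d\langle V\rangle+H\Theta H^\top dt\big)\Phi^\top .$$

Take a standard Brownian motion $B'$ and a standard normal vector $Z$ in $\mathbb R^D$, independent of each other and of everything else. Define

$$U_t=\int_0^t\Phi\,(dV+H\Theta^{1/2}dB'),\qquad U^*=U_\vartheta+\Phi_\vartheta\Theta_\vartheta^{1/2}Z .$$

Then $\langle U\rangle_t=\Theta_0-P_t$. For each $x\in\mathbb R^D$, the process $\exp\{i\langle x,U_t\rangle-\frac12\langle x,P_tx\rangle\}$ is therefore a bounded martingale. Hence $U^*\sim N(0,\Theta_0)$ given $\mathcal F_0$.

*Step 4: the error.* Let $w_t=((\Phi_t^{-1})^\top-I)u$. Then

$$\Big\langle u,\,V_\vartheta+\int_0^\vartheta H\Theta^{1/2}dB'+\Theta_\vartheta^{1/2}Z-U^*\Big\rangle=\int_0^\vartheta\langle w,dU\rangle+\langle w_\vartheta,\Phi_\vartheta\Theta_\vartheta^{1/2}Z\rangle .\tag{3.20}$$

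The bracket of the integral on the right, plus the conditional variance of the last term, is $\Psi_\vartheta$, where

$$\Psi_t=\int_0^t\langle w,d\langle U\rangle w\rangle+\langle w_t,P_tw_t\rangle .$$

Since $dw=(\Phi^{-1})^\top H^\top u\,dB$, we have $d\Psi=2\langle w,P\,dw\rangle+dA$ up to time $\vartheta$. The martingale part has bracket at most $4\int\Psi\,dA$. Let $\Psi^*=\sup_{t\le\vartheta}\Psi_t$. After localization, BDG gives

$$\|\Psi^*\|_{k/2}\le\|A_\infty\|_{k/2}+C\big(k\,\|\Psi^*\|_{k/2}\|A_\infty\|_{k/2}\big)^{1/2}.$$

By (3.16), $\|\Psi^*\|_{k/2}\le Ck^2\log J$. So (3.20) has $L^k$ norm at most $Ck^{3/2}\sqrt{\log J}$. The $dB'$ integral on its left has bracket $A_\infty$ and obeys the same bound. On $\Omega_0$ we have $V_\vartheta=V$ and $\Theta_\vartheta=I$. The required estimate therefore holds for $V-U^*$.

Finally, $\Theta_0^{-1/2}U^*$ is standard normal and independent of $\mathcal F_0$. Put $V^*=(\operatorname{Cov}V)^{1/2}\Theta_0^{-1/2}U^*$. On $\Omega_0$ we have $\|e_0\|\le1$, and on the event $\{\|e_0\|\le1\}$,

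$$\|\Theta_0^{1/2}-(\operatorname{Cov}V)^{1/2}\|_{\rm op}\le\|I+e_0\|_{\rm op}^{1/2}\le\sqrt2 .$$

Replacing $U^*$ by $V^*$ thus costs at most $C\sqrt k$. □

**Lemma 5.** Let $(\zeta_i)$ be regular, and let $\mathcal U_n$ be nonrandom sets of $O(n^C)$ unit vectors. Then $\Sigma=\lim k^{-1}\operatorname{Cov}\sigma_k$ exists. On an extension there is a Brownian motion $\mathcal W$ with covariance $\Sigma$ such that

$$\max_{k\le n}\max_{u\in\mathcal U_n}|\langle u,\sigma_k-\mathcal W(k)\rangle|=\tilde O(n^{1/p}).$$

**Proof.** *Step 1: martingale approximation.* In this step $E_i$ conditions on $(\zeta_j)_{j\le i}$. For $m\ge1$ put $g_i=m^{-1}\sum_{k\le m}E_i(\sigma_{i+k}-\sigma_i)$. The variables

$$d_i^{(m)}=\zeta_i+g_i-g_{i-1}-m^{-1}E_i(\sigma_{i+m}-\sigma_i)$$

are stationary martingale differences. By (3.12), $\|\sigma_k-\sum_{i\le k}d_i^{(m)}\|_2\le Cm^{1/p}$ for $k\le m$. Hence $\|d_1^{(m)}-d_1^{(2m)}\|_2\le Cm^{1/p-1/2}$. The limit along powers of two gives stationary martingale differences $d_i$ with

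$$\Big\|\sigma_k-\sum_{i\le k}d_i\Big\|_2\le Ck^{1/p},\qquad\Sigma=\operatorname{Cov}d_1 .\tag{3.21}$$

*Step 2: bounded blocks.* Let $m$ be a large power of two. Choose a power of two $b$ with $b\le m^{2/p}<2b$, and put $J=m/b$. The mixing coefficient at lag $b$ is at most $\alpha_*=Cb^{1-p}$, and $J^2\alpha_*\le C/b$.

Let $\mathcal F_0=\sigma(\zeta_i,i\le0)$. Generate the $j$th block of $b$ variables from its conditional law given all earlier ones, using the increment $B_j-B_{j-1}$ of an independent Brownian motion. This realizes the sequence in the filtration of Lemma 4, to which $E_j$ now refers. The mixing coefficient between $\mathcal F_{j-2}$ and the blocks from the $j$th onward is at most $\alpha_*$.

Let $Y_j$ be the $j$th block sum and $\beta=Cm^{1/p}\log^2m$. By (3.13) with $y=m^{1/p}\log m$, all partial sums within these $J$ blocks have norm at most $\beta$, except with probability $C\log^{-p}m$. Put

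$$Y_j'=Y_j1\{|Y_j|\le\beta\},\qquad Y_j''=Y_j-Y_j',\qquad\tilde Y_j=Y_j'-E_{j-2}Y_j'\qquad(3\le j\le J).$$

By (3.13), $P(Y_j''\neq0)\le1/J$ and $Q_{Y_j}(s)\le C(b/s)^{1/p}\log(b/s)$ for $s\le1/J$. Integration gives

$$JE|Y_j''|\le C\beta,\qquad JE|Y_j''|^2\le C\beta^2,\qquad J^2\int_0^{\alpha_*}Q_{Y_j}^2\le Cb\log^2m\le C\beta^2 .$$

By (3.2), we also have $E\big(\sum_j|E_{j-2}Y_j'-EY_j'|\big)^2\le C\beta^2/b$.

Let $\Delta_j=\sigma_{jb}-\sum_{i=3}^j\tilde Y_i$. Use the preceding bounds, the identity $EY_j'=-EY_j''$, and (3.2) for the covariances of nonadjacent $Y_j''$. This gives

$$\max_j\|\Delta_j\|_2\le C\beta,\qquad P\Big(\max_j|\Delta_j|>C\beta\Big)\le C\log^{-p}m .\tag{3.22}$$

*Step 3: coupling one stretch.* Let $\mathcal U$ be a set of $O(m^C)$ unit vectors, and let $\Pi$ be the projection on their span. Let $\phi_j$ be the vector, indexed by the dyadic subintervals of $\{1,\dots,J\}$, that indicates those containing $j$. Put $c=2\beta\sqrt{1+\log_2J}$, and apply Lemma 4 to

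$$z_j=c^{-1}\,\phi_j\otimes\Pi\tilde Y_j .$$

Replacing each $\tilde Y_j$ by $Y_j'-EY_j'$ changes $h_i$ by at most $C\sqrt{\alpha_*}$ in $L^2$. The resulting matrix is bounded and depends only on blocks $i-1$, $i$ and $i+1$. So (3.2) gives $E\|E_{i-3}h_i-Eh_i\|^2\le C\alpha_*$, and hence $E\|e\|^2\le C/b$.

Let $\chi_j$ indicate the intervals in the binary decomposition of $\{1,\dots,j\}$. Then $|\chi_j|^2\le1+\log_2J$ and

$$c\,\langle\chi_j\otimes u,V\rangle=\Big\langle u,\sum_{i=3}^j\tilde Y_i\Big\rangle,\qquad u\in\mathcal U .$$

Using independent randomness, extend $V^*$ to a centered Gaussian vector $(V^*,Z_1,\dots,Z_m)$ with the covariance of $(V,d_1,\dots,d_m)$. The $Z_i$ are i.i.d. $N(0,\Sigma)$ and independent of $\mathcal F_0$. By (3.21) and (3.22), the Gaussian variable

$$c\,\langle\chi_j\otimes u,V^*\rangle-\Big\langle u,\sum_{i\le jb}Z_i\Big\rangle$$

has standard deviation at most $C\beta$. So does every sum of the $\langle u,Z_i\rangle$ within a block. Take $k=\log m$ in Lemma 4, and use the Markov inequality and a union bound. We obtain

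$$P\Big(\max_{k\le m}\max_{u\in\mathcal U}\Big|\Big\langle u,\sigma_k-\sum_{i\le k}Z_i\Big\rangle\Big|>Cm^{1/p}\log^5m\Big)\le C\log^{-p}m .\tag{3.23}$$

*Step 4: joining the stretches.* Apply (3.23) on each dyadic stretch $(m,2m]$, with $\mathcal U=\bigcup_{n\le(2m)^p}\mathcal U_n$. By the transfer theorem [15, Theorem 6.10], its Gaussian variables can be realized as functions of $(\zeta_i)_{i\le2m}$ and a new independent uniform variable. They are independent of $(\zeta_i)_{i\le m}$ and the earlier uniform variables, and hence of all earlier Gaussian variables.

The probabilities in (3.23) are summable over dyadic $m$. For a given $n$, the stretches with $2m<n^{1/p}$ contribute $O(n^{1/p})$ in norm, by the ergodic theorem. On all other stretches $\mathcal U\supset\mathcal U_n$. Summing the errors and interpolating by Brownian bridges completes the proof. □

Substituting the random index $\nu_n$ directly into $\mathcal W$ would cost about $n^{1/4}$. A second application of Lemma 5 avoids this loss.

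**Lemma 6.** Under **A** and **B**, there is a version of $W$ on an extension such that

$$\sup_{0\le c\le\infty}\Big|\int_0^c\{n(\hat S_n-S)(x)-W(x,n)\}\,dx\Big|=\tilde O(n^{1/p}).$$

**Proof.** Divide $[0,\infty)$ into $n^2$ cells of equal mass for the finite measure $(1+x)^{-p/2}dx$. The functional $h\mapsto\int_0^ch$ has norm $\sqrt{\log(1+c)}$ on $\mathbb H$, which is $O(\sqrt{\log n})$ at every finite grid point. Let $\mathcal U_n$ consist of the normalized functionals from the first $n$ grids, together with the real coordinate of $\mathbb H\oplus\mathbb R$.

Lemmas 3 and 5 couple the sums of $(\xi_i,\delta_i-\gamma)$ with a Brownian motion $(W_1,W_2)$. Let

$$\theta_n=\inf\{t:\gamma t+W_2(t)=n\}.$$

We have $n=\gamma\nu_n+W_2(\nu_n)+\tilde O(n^{1/p})$. Almost surely, increments of $(W_1,W_2)$ over intervals of length $h$ within $[0,Cn]$ have norm $O(\sqrt{(1+h)\log n})$, uniformly. It follows that

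$$|\nu_n-\theta_n|=\tilde O(n^{1/p}),\qquad|W_1(\nu_n)-W_1(\theta_n)|_{\mathbb H}=\tilde O(n^{1/p}).$$

By the strong Markov property and Wald's identities, the increments $W_1(\theta_n)-W_1(\theta_{n-1})$ are i.i.d. and centered, with covariance kernel $(E\theta_1)\Gamma/\gamma=\Gamma/\gamma^2$. They have all moments, because $\theta_1$ does. Lemma 5 couples their sums with a Brownian motion $W_3$. Thus, uniformly over the finite grid points $c$,

$$\int_0^c\Big\{\sum_{i\le\nu_n}\xi_i(x)-W_3(x,n)\Big\}dx=\tilde O(n^{1/p}).\tag{3.24}$$

Put $|h|_*^2=\int(1+x)^{p/2}h^2dx$. By Lemma 3, $|\xi_1|_*$ and $|W_3(\cdot,1)|_*$ are integrable, so the integrand in (3.24) has $|\cdot|_*$ norm $O(n)$. On any cell, including the unbounded one, the Cauchy–Schwarz inequality gives $\int|h|\le C|h|_*/n$. Hence (3.24) holds uniformly in $c\in[0,\infty]$.

Finally, $n/\nu_n=\gamma+\tilde O(n^{-1/2})$ and $\int|W_3(x,n)|\,dx=\tilde O(\sqrt n)$. Multiply (3.24) by $n/\nu_n$, put $W=\gamma W_3$, and apply Theorem 1. □

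**Proof of Theorem 2.** By Lemmas 2 and 6, uniformly in $u\in[0,1]$,

$$n\int_0^u(Q_n-Q)\,ds=\int_0^{Q(u)}W(x,n)\,dx+\tilde O(n^{1/p}).\tag{3.25}$$

Both sides are $\tilde O(\sqrt n)$. In particular $\mu_n-\mu=\tilde O(n^{-1/2})$. In the identity

$$L_n(u)-L_F(u)=\frac1{\mu_n}\Big\{\int_0^u(Q_n-Q)\,ds-L_F(u)(\mu_n-\mu)\Big\}$$

we may therefore replace $1/\mu_n$ by $1/\mu$ at a cost $\tilde O(1/n)$. Inserting (3.25) gives (2.4). □

**Proof of Theorem 3.** Choose $u_2\in(u_1,1)$. Apply to all $X_i$ and $T_i$ a continuous strictly increasing map that is bounded above and is the identity on $(-\infty,Q(u_2)]$. The transformed model satisfies **A** and **B**. The functions $F$, $\hat F_n$ and $\Gamma$ are unchanged up to $Q(u_2)$. By Lemma 2, $Q_n$ is also eventually unchanged on $[u_0,u_1]$.

In the transformed model, $h=\sup|\hat F_n-F|=\tilde O(n^{-1/2})$. By (3.11) and the Hölder condition,

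$$\sup_{[u_0,u_1]}\mathcal V_n\le Ch^{2-2/p}=\tilde O(n^{1/p-1}).$$

So (3.25) holds on $[u_0,u_1]$. Subtract its value at $u_0$ and conclude as in the proof of Theorem 2. □

**Proof of Theorem 5.** The stated ranges for **A**, **B** and **C** follow directly from the definitions. Suppose that the approximation holds, and put $Y_n=n(L_n-L_F)(1/2)$. Brownian increments then give, almost surely and uniformly in $1\le k\le n$,

$$|Y_{n+k}-Y_n|=O(\sqrt{k\log n})+o(n^{1/r}).\tag{3.26}$$

(a) We use the chain $(\omega_i)$ on $(0,1)$ of Doukhan, Massart and Rio [10]. From $\omega$, it stays in place with probability $1-\omega$, and otherwise draws a new state from the density $(\lambda+1)x^\lambda$. Its stationary density is $\lambda x^{\lambda-1}$, and its mixing coefficients are $O(k^{-\lambda})$ [10]. Put $X_i=\omega_i^{-\lambda/\tau}$.

Apart from the first, the runs of the chain are i.i.d. with finite mean length. So the $j$th run starts just after a time $n\asymp j$. Let $k=\lceil j^{1/(\lambda+1)}\rceil$. With probability at least $c/j$, this run has its state in $[1/(2k),1/k]$ and length at least $k$. By the Borel–Cantelli lemma, this happens infinitely often.

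During those $k$ steps, the sum of all observations increases by an amount of order $k^{1+\lambda/\tau}\asymp n^{1/r}$. The sum of the smaller half increases by at most $O(k)=o(n^{1/r})$, since $Q_n(3/4)$ stays bounded. Both sums are of order $n$, and their ratio is $L_n(1/2)$. Hence $Y_n-Y_{n+k}\ge cn^{1/r}$ infinitely often, contradicting (3.26).

(b) The observed pairs are i.i.d., and an observed lifetime satisfies $G(X)\le g$ with probability $g^r$. So the $(n+1)$th observed lifetime $x$ satisfies $G(x)\le n^{-1/r}$ infinitely often. By passing to the most recent record time, we may also assume that $x$ is smaller than all earlier observed lifetimes.

Such an observation enters none of their risk sets. Therefore

$$\hat F_{n+1}=(1-\epsilon)\hat F_n+\epsilon1_{[x,\infty)},\qquad\epsilon=1/R_{n+1}(x).$$

Among the first $n$ observed pairs, the number with $G(T)\le n^{-1/r}$ is binomial with mean at most $n^{1-1/r}/\gamma$. It is thus $O(n^{1-1/r})$ almost surely, and $\epsilon\ge cn^{1/r-1}$. Also $x\to0$, and $\epsilon\to0$ by Lemma 2. The slope of $L_n$ near $1/2$ tends to one, so

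$$L_{n+1}(\tfrac12)=L_n\Big(\frac{1/2-\epsilon}{1-\epsilon}\Big)+o(\epsilon)\le L_n(\tfrac12)-c\epsilon .$$

This contradicts (3.26) with $k=1$.

(c) The law of $K(\cdot,1)$ is the weak limit of $l_n$, so by Theorem 2 it is given by (2.3). Put $\beta=1-2/r$ and $h=\epsilon n^{-1/2}$. Here $\mu=1$ and $\Gamma(1,1)=1/4$. The normal variable $K(\frac12+h,n)-K(\frac12,n)$ therefore has standard deviation asymptotic to

$$\tfrac12\sqrt n\,h^\beta=\tfrac12\epsilon^\beta n^{1/r}.$$

On the other hand, $Q$ is Hölder of order $\beta$, so $\sup_{(0,1)}|Q_n/\mu_n-Q/\mu|=O_P(n^{-\beta/2})$. The corresponding increment of $n(L_n-L_F)$ is thus at most $\epsilon n^{1/r}\Xi_n$ in absolute value, where $(\Xi_n)$ is tight and does not depend on $\epsilon$. Since $\beta<1$, for small $\epsilon$ the two increments cannot differ by $o_P(n^{1/r})$. □
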